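# Vertex cloning and the semidefinite lift-and-project rank of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the vertices of a graph by cliques of copies leaves its stable set problem unchanged, yet Lipták and Tunçel noticed that it can raise the $N_+$-rank from 1 to 2. We ask how large the increase can be. We construct $n$-vertex graphs of $N_+$-rank at most 2 whose rank becomes $\Omega(n)$ when each vertex is replaced by just two copies. If the number of copies is unrestricted, the largest rank reachable from a graph on $n\ge2$ vertices is exactly $\lfloor (n+1)/3\rfloor$, and it is reached from a graph of rank at most 2. For the line graph of any nonbipartite graph, with sufficiently many copies of every vertex, we determine the rank exactly in terms of ear decompositions.

**Key words.** Stable set problem – Lift-and-project – Semidefinite programming – Cloning – Treedepth – Ear decomposition

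## 1. Introduction

This paper concerns the semidefinite procedure $N_+$ of Lovász and Schrijver [9] and its sensitivity to a seemingly harmless change of the input. Let $G^{(t)}$ arise from a graph $G$ by replacing every vertex with a clique of $t$ copies. The two stable set polytopes have the same nontrivial facets, up to replacing each variable by the sum of its copies. Nevertheless, Lipták and Tunçel [7, Theorem 38] found that cloning a vertex of the 5-cycle raises the $N_+$-rank $r_+$ from 1 to 2. How far can cloning raise the rank? In particular, is $r_+(G^{(2)})$ bounded by a function of $r_+(G)$?

In Section 2 we fix notation and review earlier work. We also show that $r_+(G^{(t)})\le t\,r_0(G)+1$, where $r_0$ is the rank for the weakest Lovász–Schrijver operator. This might suggest that the answer to the second question is yes.

Section 3 contains the tool behind our lower bounds. When the relevant vertices have at least two copies, a derivation of a facet must yield one of certain smaller facets a round earlier.

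In Section 4 we show that the answer is no. To every connected graph $H$ we assign a graph of $N_+$-rank at most 2 whose rank after doubling is within a factor 2 of the treedepth of $H$. Expanders then give a jump from rank at most 2 to linear rank. Trees, with more copies, give the exact maximum $\lfloor (n+1)/3\rfloor$.

Section 5 determines the rank of cloned line graphs when the number of copies is large enough. Section 6 discusses graphs of rank 1, for which the question remains open.

## 2. Notation and basic facts

Graphs are finite and simple. For $G=(V,E)$, let $STAB(G)$ be the convex hull of the incidence vectors $\chi_S$ of its stable sets, and let
$$FRAC(G):=\{x\in[0,1]^V : x_u+x_v\le1 \text{ for all } uv\in E\}.$$
We write $x(A):=\sum_{v\in A}x_v$, and $\Gamma(A)$ for the set of neighbours of $A$. The *destruction* $G\ominus v$ is obtained by deleting $v$ and its neighbours.

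For a compact convex set $P\subseteq[0,1]^V$, let $\operatorname{cone}(P)$ be generated by the vectors $(1,x)$ with $x\in P$. Let $M_+(P)$ consist of the symmetric positive semidefinite matrices $Y$, indexed by $\{0\}\cup V$, such that
$$Ye_0=\operatorname{diag}(Y),\qquad Ye_v,\ Y(e_0-e_v)\in\operatorname{cone}(P)\quad\text{for all } v\in V.$$
Then $N_+(P):=\{x : (1,x)=Ye_0 \text{ for some } Y\in M_+(P)\}$. This set is contained in
$$N_0(P):=\bigcap_{v\in V}\operatorname{conv}\{x\in P: x_v\in\{0,1\}\}.$$
Let $N_+^k(G)$ be the result of applying $N_+$ to $FRAC(G)$ $k$ times. The rank $r_+(G)$ is the least $k$ with $N_+^k(G)=STAB(G)$, and $r_0(G)$ is defined in the same way from $N_0$.

We write inequalities as $f\ge0$ with $f$ affine, and call $f$ *valid* if it is nonnegative on $STAB(G)$. Its *rank* $r_+(f)$ is the least $k$ for which it is nonnegative on $N_+^k(G)$. Its *roots* are the stable sets at which it vanishes.

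A *full facet* of a nonempty graph $G$ is a valid function $s=b-a^Tx$, with all $a_v>0$, such that every affine function vanishing at its roots is a multiple of $s$. Then $b>0$, and every vertex lies in a root. A full facet of rank 0 defines a facet of $FRAC(G)$, which is possible only if $G$ is $K_1$ or $K_2$.

Let $I$ be a stable set and let $W$ be disjoint from $I\cup\Gamma(I)$. The *restriction* $f|_{I,W}$ is the function on $\mathbb R^W$ obtained by setting the variables in $I$ to 1 and the other variables outside $W$ to 0. The following facts are known [7, 9].

**Lemma 1.**

(a) *For $I,W$ as above and $x\in\mathbb R^W$, we have $\chi_I+x\in N_+^k(G)$ if and only if $x\in N_+^k(G[W])$. Hence restriction does not increase rank. Moreover, the rank of a function is the same in all induced subgraphs containing its variables.*

(b) *Clique inequalities, and therefore perfect graphs, have rank at most 1.*

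(c) *$r_+(G)\le 1+\max_v r_+(G\ominus v)$, and $r_+(G)$ is at most the stability number $\alpha(G)$.*

(d) *If $G=G_1\cup G_2$ and $G_1\cap G_2$ is complete or empty, then $r_+(G)=\max\{r_+(G_1),r_+(G_2)\}$.*

Given positive integers $\mu=(\mu_v)_{v\in V}$, the *cloned graph* $G^{(\mu)}$ has a clique of $\mu_v$ *copies* of each vertex $v$. Copies of distinct vertices are adjacent exactly when those vertices are. Let $\pi(x)_v$ be the sum of $x$ over the copies of $v$, and put $f^{(\mu)}:=f\circ\pi$. When $\mu$ is the constant $t$, we write $G^{(t)}$ and $f^{(t)}$. The next lemma is a special case of Chvátal's results on substitution [6].

**Lemma 2.** *We have $STAB(G^{(\mu)})=\{x\ge0:\pi(x)\in STAB(G)\}$. In particular, cloning preserves perfection. If $s$ is a full facet of $G$, then $s^{(\mu)}$ is a full facet of $G^{(\mu)}$.*

*Proof.* One inclusion is clear. For the other, take a random stable set of $G$ with marginals $\pi(x)$, and replace each of its vertices $v$ by one copy, choosing $p$ with probability $x_p/\pi(x)_v$.

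An affine function vanishing at the roots of $s^{(\mu)}$ has equal coefficients on the copies of each $v$, because $v$ lies in a root of $s$. So it equals $f^{(\mu)}$ for some $f$ vanishing at the roots of $s$, and $f$ is a multiple of $s$. □

**Proposition 3.** *For every graph $G$ and every $t\ge1$, we have $r_+(G^{(t)})\le t\,r_0(G)+1$.*

*Proof.* Lemma 1(b) gives $\pi(N_+(G^{(t)}))\subseteq FRAC(G)$. Let $P\subseteq N_+(G^{(t)})$ be compact and convex, and fix $v$. By sequential convexification [3], $N_+^t(P)$ lies in the convex hull of the points of $P$ that are integral on all copies of $v$. At these points $\pi(x)_v\in\{0,1\}$. Hence $\pi(N_+^t(P))\subseteq N_0(\pi(P))$. Iterate this $r_0(G)$ times and apply Lemma 2. □

Several families of large $N_+$-rank are known. Stephen and Tunçel [12] proved that the line graph of $K_{2k+1}$ has rank $k$. Lipták and Tunçel [7] proved the upper bound $|V|/3$. Au and Tunçel found graphs of linear rank [1], and then showed that certain stretched cliques attain this bound [2].

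Less is known about cloning. One additional copy raises the rank by at most 1 [7, Theorem 36]. The results of Bianchi, Escalante, Nasini and Tunçel [4] extend the increase from 1 to 2 to all odd holes and odd antiholes. Stretched cliques may contain twins, so the bounds in [2] also yield large increases when one vertex receives correspondingly many copies. We know of no earlier example in which bounded rank becomes unbounded with a bounded number of copies per vertex.

## 3. A lower bound for cloned facets

We start with the dual description of $N_+$, which goes back to [9]. We include a proof because we need an exact identity, with no closure taken.

**Lemma 4.** *Let $k\ge1$. An affine function $f$ is valid and has rank at most $k$ if and only if an identity*
$$f=\sum_j \ell_j^2+\sum_{v\in V}x_v\,g_v+\sum_{v\in V}(1-x_v)\,h_v \tag{1}$$
*holds at all stable sets of $G$. Here the $\ell_j$ are affine, and $g_v$ and $h_v$ are valid functions of rank at most $k-1$ on $G\ominus v$ and $G-v$, respectively.*

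*Proof.* Consider the space of functions on stable sets given by polynomials of degree at most 2, and let $\mathcal C$ be the cone of right-hand sides of (1). The space has a basis consisting of $1$, the $x_v$, and the $x_ux_v$ with $u,v$ distinct and nonadjacent. Put $x_0=1$. Through $Y_{uv}=L(x_ux_v)$, the linear functionals $L$ on this space correspond to the symmetric matrices that vanish on edges and satisfy $Ye_0=\operatorname{diag}(Y)$.

Every matrix in $M_+(N_+^{k-1}(G))$ vanishes on edges. By Lemma 1(a), $L$ is nonnegative on $\mathcal C$ exactly when $Y\in M_+(N_+^{k-1}(G))$. So $f$ is nonnegative on $N_+^k(G)$ exactly when it lies in the closure of $\mathcal C$.

It remains to see that $\mathcal C$ is closed. The maps $g\mapsto x_vg$ and $h\mapsto(1-x_v)h$ are injective on the affine functions on $G\ominus v$ and $G-v$, respectively. They therefore carry closed cones to closed cones. The sums of squares form a closed cone as well: stable sets affinely span $\mathbb R^V$, so a bounded sequence of such sums has bounded Gram matrices. Finally, a finite sum of closed cones of nonnegative functions is closed. □

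For a valid $f$, two familiar rules of [9] follow.

* **(R1)** If, for some $v$, the functions obtained from $f$ by deleting $v$ and by destroying $v$ have rank at most $k-1$, then $r_+(f)\le k$. Indeed, $f=x_vf+(1-x_v)f$.
* **(R2)** If $f=b-a^Tx$ with $a\ge0$ and $b>0$, and destroying any vertex gives a function of rank at most $k-1$, then $r_+(f)\le k$. Indeed, $bf=f^2+\sum_v a_vx_vf$.

Here deleting $v$ means setting $x_v=0$, and destroying $v$ means setting $x_v=1$ and the variables of its neighbours to 0.

Let $s$ be a full facet of $G$. We call $s'=s|_{I,W}$ a *minor* of $s$ if $I\neq\emptyset$ and $s'$ is a full facet of $G[W]$.

**Theorem 5.** *Let $s'=s|_{I,W}$ be a minor of the full facet $s$, and suppose that $\mu_w\ge2$ for all $w\in W$. Then*
$$r_+\big(s^{(\mu)}\big)\ \ge\ 1+\min\Big\{r_+\big(s'^{(\mu)}\big),\ \min_{w\in W}r_+\big(s^{(\mu-e_w)}\big)\Big\}.$$

*Proof.* Let $k:=r_+(s^{(\mu)})$. Since $G$ has two nonadjacent vertices, $k\ge1$. Take an identity (1) for $s^{(\mu)}$ on $G^{(\mu)}$. Its terms are nonnegative at stable sets, so each term vanishes at every root of $s^{(\mu)}$. By Lemma 2, each $\ell_j$ is a multiple of $s^{(\mu)}$. Thus, for some $c\geq 0$,
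$$s^{(\mu)}-c\,\big(s^{(\mu)}\big)^2=\sum_p x_p\,g_p+\sum_p(1-x_p)\,h_p. \tag{2}$$
Let $b$ and $b'$ be the constant terms of $s$ and $s'$. Since $I\ne\emptyset$, we have $0<b'<b$. Evaluating (2) at the empty set gives $c\le1/b$.

Let $p$ be a copy of some $w\in W$. The function $h_p$ vanishes at all roots of $s^{(\mu)}$ that avoid $p$. These are the roots of $s^{(\mu-e_w)}$, which is a full facet of $G^{(\mu)}-p$ because $\mu_w\ge2$. Hence $h_p$ is a nonnegative multiple of $s^{(\mu-e_w)}$. If the multiple is positive, then $r_+(s^{(\mu-e_w)})\le k-1$ and we are done. So assume that $h_p=0$ for all $p$ in the set $\widehat W$ of copies of vertices of $W$.

Let $\widehat I$ consist of one copy of each vertex of $I$. At $\widehat I$, the left-hand side of (2) equals $b'(1-cb')>0$, so some term on the right is positive there. This term is either $x_pg_p$ with $p\in\widehat I$, or $(1-x_p)h_p$ with $p\notin\widehat I\cup\widehat W$. Let $f$ be its factor $g_p$ or $h_p$.

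If $T\subseteq\widehat W$ is a root of $s'^{(\mu)}$, then $\widehat I\cup T$ is a root of $s^{(\mu)}$ at which the multiplier of $f$ equals 1. Hence $f$ vanishes at $\widehat I\cup T$. The restriction $f|_{\widehat I,\widehat W}$ therefore vanishes at all roots of the full facet $s'^{(\mu)}$, and it is positive at the origin. So it is a positive multiple of $s'^{(\mu)}$. Lemma 1(a) now gives $r_+(s'^{(\mu)})\le r_+(f)\le k-1$. □

*Remark 1.* The reduction to a single square in (2) is the dual form of an observation used by Au and Tunçel [2, Lemma 13]: the moment matrix of the roots of a facet has a one-dimensional null space.

**Corollary 6.** *Let $s_1,\dots,s_\ell$ be full facets such that $s_i$ is a minor of $s_{i+1}$ for $i<\ell$, and $s_1$ has at least two variables. If $(\ell,t)\ne(1,1)$, then $r_+(s_\ell^{(t)})\ge\min\{\ell,t\}$.*

*Proof.* We use induction on $\ell+t$. If exactly one of $\ell,t$ equals 1, then the graph of $s_\ell^{(t)}$ is neither $K_1$ nor $K_2$, so the rank is at least 1. Otherwise apply Theorem 5 with $\mu$ constantly $t$. Since $s_\ell^{(t-1)}$ is a restriction of each $s_\ell^{(\mu-e_w)}$, we obtain
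$$r_+\big(s_\ell^{(t)}\big)\ge1+\min\big\{r_+\big(s_{\ell-1}^{(t)}\big),\,r_+\big(s_\ell^{(t-1)}\big)\big\}\ge\min\{\ell,t\}.\qquad\square$$

## 4. On the ranks of doubled graphs

Let $H$ be a graph. We call its vertices *nodes*, and write $\delta(u)$ for the set of edges at the node $u$. Define a graph $D(H)$ with two vertices $p_u,q_u$ for each node $u$ and one vertex $e$ for each edge $e$ of $H$. Its adjacencies are as follows.

* The sets $Q:=\{q_u:u\in V(H)\}$ and $E(H)$ are cliques.
* The vertices $q_u$ and $e$ are adjacent exactly when $u\notin e$.
* The neighbours of $p_u$ are $q_u$ and the members of $\delta(u)$.

For example, $D(K_1)$ is an edge and $D(K_2)$ is the 5-cycle.

The *treedepth* $\operatorname{td}(H)$ is defined recursively [10]. It is 1 for a single node, it is $1+\min_u\operatorname{td}(H-u)$ for a larger connected graph, and it is the maximum over the components otherwise.

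**Theorem 7.** *Let $H$ be a connected graph with $m$ nodes, and let $t\ge2$. Then*

(a) $r_+(D(H))\le2$;

(b) $\operatorname{td}(H)\le r_+\big(D(H)^{(t)}\big)\le t\,(\operatorname{td}(H)-1)+1$;

(c) $r_+\big(D(H)^{(t)}\big)=\alpha(D(H))=m$ *whenever* $t\ge m$.

To prove this we determine the stable set polytope of $D(H)$. For $U\subseteq V(H)$, put
$$s_U:=|U|-\sum_{u\in U}(x_{p_u}+x_{q_u})-x(E(H[U])).$$
The variables of $s_U$ induce the subgraph $D(H[U])$. Call $U$ *connected* if $H[U]$ is nonempty and connected.

**Lemma 8.** *Each $s_U$ is valid and has rank at most 2. If $U$ is connected, then $s_U$ is a full facet of $D(H[U])$, and $s_{U'}$ is a minor of $s_U$ for every connected $U'\subsetneq U$.*

*Proof.* We may assume that $U=V(H)$. At stable sets $x_{p_u}x_{q_u}=0$, and expanding the products shows that
$$s_U=\sum_{u\in U}(1-x_{q_u})\big(1-x_{p_u}-x(\delta(u))\big)+\sum_{e=uw\in E(H)}x_e\,\big(1-x_{q_u}-x_{q_w}\big). \tag{3}$$
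The second factor of every term is a clique inequality. By Lemmas 1(b) and 4, $s_U$ is valid and has rank at most 2.

Let $P:=\{p_u:u\in U\}$. The following sets are roots of $s_U$:
$$P,\qquad P-p_u+q_u,\qquad P-p_u-p_w+q_u+e\quad(e=uw).$$
In the last family, $u$ may be either end of $e$. An affine function vanishing at these sets has equal coefficients on $p_u$ and $q_u$, and equal coefficients on $e$, $p_u$ and $p_w$. If $U$ is connected, all its coefficients agree, so it is a multiple of $s_U$.

Finally, $s_{U'}=s_U|_{I,W}$ for $I=\{p_u:u\in U\setminus U'\}$ and $W=V(D(H[U']))$. □

**Lemma 9.** *The polytope $STAB(D(H))$ is defined by nonnegativity, the clique inequalities, and the inequalities $s_U\ge0$ for connected $U$.*

*Proof.* Let $x$ satisfy these inequalities. Summing over components gives $s_U(x)\ge0$ for every $U$. We construct a random stable set with marginals $x$.

Let $J$ be the bipartite graph on $Q\cup E(H)$ whose edges are the pairs $\{q_u,e\}$ with $u\in e$. It is the complement of the subgraph that $D(H)$ induces on this set. For a weighting $y\ge0$ of $E(J)$, the *load* of a vertex is the total weight of the edges at that vertex. Put
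$$\lambda_u:=x_{p_u}+x_{q_u}+x(\delta(u))-1.$$
The clique $\{p_u\}\cup\delta(u)$ gives $\lambda_u\le x_{q_u}$. If $F_U$ is the set of edges of $H$ meeting $U$, then
$$\sum_{u\in U}\lambda_u=x(F_U)-s_U(x)\le x(F_U).$$
By the weighted form of Hall's theorem, some weighting has load $\max\{\lambda_u,0\}$ at every $q_u$ and load at most $x_e$ at every $e$.

Among the weightings with load at most $x_v$ at every vertex $v$ and at least $\lambda_u$ at every $q_u$, choose $y$ with the largest total weight $|y|$. Augmentation along a path decreases no load. So $y$ has maximum total weight even without the lower bounds. The max-flow min-cut theorem gives a vertex cover $C$ of $J$ with $|y|=x(C)$. The vertices of $J$ outside $C$ form a clique of $D(H)$, and hence
$$x(Q\cup E(H))-|y|\le1. \tag{4}$$

Now choose a random stable subset $S$ of $Q\cup E(H)$. Take each edge of $J$ with probability equal to its weight. Take each singleton $\{v\}$ with probability $x_v$ minus the load of $v$. These probabilities add up to the left-hand side of (4), and we take $S=\emptyset$ with the remaining probability.

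The set $S$ has the required marginals on $Q\cup E(H)$. It contains a neighbour of $p_u$ with probability
$$x_{q_u}+x(\delta(u))-\operatorname{load}(q_u)\le1-x_{p_u}.$$
So we can add $p_u$, with a suitable conditional probability, whenever $S$ contains none of its neighbours, and obtain the marginal $x_{p_u}$. The vertices $p_u$ are pairwise nonadjacent, so the resulting set is stable. □

*Proof. (of Theorem 7)* Part (a) follows from Lemmas 8 and 9.

For (c), the stable set of all $p_u$ and the inequality $s_{V(H)}\geq0$ show that $\alpha(D(H))=m$. Cloning does not change $\alpha$, so Lemma 1(c) gives the upper bound. For the lower bound, choose connected sets $U_1\subset\dots\subset U_m$ with $|U_i|=i$, and apply Corollary 6 to $s_{U_1},\dots,s_{U_m}$.

For the lower bound in (b), it suffices to prove that
$$r_+\big(s_U^{(2)}\big)\ge\operatorname{td}(H[U])\quad\text{for every connected }U. \tag{5}$$
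We use induction on $|U|$ and write $d:=\operatorname{td}(H[U])$. If $|U|=1$, then $s_U^{(2)}$ is the clique inequality of $K_4$, which has rank 1.

If $|U|\ge2$, choose $u$ such that $U':=U-u$ is connected. Apply Theorem 5 to $s_U$ and its minor $s_{U'}$, with $\mu$ constantly 2. We show that every rank in the minimum is at least $d-1$. By induction,
$$r_+\big(s_{U'}^{(2)}\big)\ge\operatorname{td}(H[U'])\ge d-1.$$
Next consider $s_U^{(\mu-e_w)}$. For some node $v$, the vertex $w$ is $p_v$, $q_v$, or an edge at $v$. Some component of $H[U]-v$ has treedepth at least $d-1$; let $U''$ be its node set. Since $w$ is not a vertex of $D(H[U''])$, the function $s_{U''}^{(2)}$ is a restriction of $s_U^{(\mu-e_w)}$. By induction and Lemma 1(a), the latter has rank at least $d-1$. This proves (5).

For the upper bound in (b), Lemmas 2 and 9 reduce the claim to $r_+(s_U^{(t)})\le t(d-1)+1$ for connected $U$. This is clear if $|U|=1$. Otherwise choose $u$ such that all components $U_i$ of $H[U]-u$ have treedepth at most $d-1$. Deleting all copies of $q_u$ from $s_U^{(t)}$ leaves the sum of the functions $s_{U_i}^{(t)}$ and one clique inequality. By induction, this sum has rank at most $t(d-2)+1$.

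Now restore the copies of $q_u$ one at a time. The graph $D(H)\ominus q_u$ is partitioned into a clique and a stable set, so it and its clonings are perfect. Destroying a copy of $q_u$ therefore gives a function of rank at most 1. By (R1), each of the $t$ copies adds at most 1 to our bound. □

Since $\operatorname{td}(K_m)=m$, doubling takes $D(K_m)$ from rank at most 2 all the way to its stability number. Sparse choices of $H$ give the largest possible order of growth in terms of the number of vertices.

**Corollary 10.** *There is a constant $c>0$ such that, for all sufficiently large $n$, some $n$-vertex graph $G$ satisfies $r_+(G)\le2$ and $r_+(G^{(2)})\ge cn$.*

*Proof.* There is a constant $\gamma>0$ such that, for all large even $m$, some cubic graph $H$ on $m$ nodes has at least $\gamma|A|$ edges leaving every set $A$ of at most $m/2$ nodes [5].

Follow the recursion defining $\operatorname{td}(H)$ into the component with more than $m/2$ nodes, for as long as such a component exists. This gives a set $X$ of at most $\operatorname{td}(H)$ nodes such that every component of $H-X$ has at most $m/2$ nodes. Counting the edges leaving these components gives $\gamma(m-|X|)\le3|X|$. Hence $\operatorname{td}(H)\ge\gamma m/(3+\gamma)$.

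The graph $D(H)$ has $7m/2$ vertices. Add at most six isolated vertices to reach $n$, and apply Theorem 7. □

When the number of copies is unrestricted, the maximum can be found exactly.

**Theorem 11.** *For $n\ge2$, the maximum of $r_+(G^{(\mu)})$ over all $n$-vertex graphs $G$ and all $\mu$ is $\lfloor(n+1)/3\rfloor$. It is attained by a graph $G$ with $r_+(G)\le2$.*

*Proof.* Let $m:=\lfloor(n+1)/3\rfloor$ and let $H$ be a tree with $m$ nodes. Then $D(H)$ has $3m-1\le n$ vertices. After adding isolated vertices, Theorem 7(a) and (c) give the required example.

Conversely, we prove $r_+(G^{(\mu)})\le\max\{1,\lfloor(n+1)/3\rfloor\}$ by induction on $n$. Graphs with at most four vertices are perfect, so let $n\ge5$. If $G$ has a vertex $v$ of degree at most 1, then $G^{(\mu)}$ is the union of $(G-v)^{(\mu)}$ and a complete graph, and Lemma 1(d) applies. Otherwise, destroying any vertex of $G^{(\mu)}$ leaves a cloning of a graph with at most $n-3$ vertices. Lemma 1(c) then gives the bound $1+\lfloor(n-2)/3\rfloor$. □

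*Remark 2.* Let $D_0(H)$ be the spanning subgraph of $D(H)$ formed by the edges $p_uq_u$, the cliques $\{p_u\}\cup\delta(u)$, and the edges $q_uq_w$ with $uw\in E(H)$. Identity (3) uses only these edges. Removing edges only enlarges the relaxations, so our lower bounds for $s_{V(H)}^{(t)}$ also hold for $D_0(H)$.

For a cubic expander $H$, the graph $D_0(H)$ has maximum degree 6. Two rounds of $N_+$ compute its stability number, but linearly many rounds are needed after doubling. We make no claim about the ranks of the other facets of $D_0(H)$.

*Remark 3.* The construction grew out of the graphs $G_k$ that Lipták and Tunçel derived from blossom ladders [7, Section 6]. If $H$ is the path on $k$ nodes, then $D_0(H)$ is their $G_k-v_1$. They showed that $G_k$ has rank $O(\log k)$, far below the bound $\alpha(G_k)=k$ of Lemma 1(c). After cloning, that bound is exact: $r_+(G_k^{(t)})=k$ for all $t\ge k$.

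## 5. On the ranks of cloned line graphs

For a line graph $L(H)$, cloning has a concrete meaning. The graph $L(H)^{(t)}$ is the line graph of the multigraph in which every edge of $H$ is replaced by $t$ parallel edges.

An *ear sequence* in $H$ is a sequence of subgraphs $H_1\subset\dots\subset H_j$ with two properties. First, $H_1$ is an odd cycle. Second, $H_{i+1}$ arises from $H_i$ by adding a path of odd length at least 3, whose ends are distinct nodes of $H_i$ and whose interior nodes are new. The *length* of the sequence is $j$ if $H_1$ is a triangle, and $j+1$ otherwise. Let $\varepsilon(H)$ be the maximum length of an ear sequence in $H$.

If $H$ is bipartite, all clonings of $L(H)$ are perfect. The other case is as follows.

**Theorem 12.** *Let $H$ be nonbipartite. Then $r_+(L(H)^{(t)})\le\varepsilon(H)$ for all $t\geq1$, with equality whenever $t\ge\varepsilon(H)$.*

A graph $B$ is *factor-critical* if $B-v$ has a perfect matching for every node $v$. Its *blossom inequality* is
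$$s_B:=\tfrac12(|V(B)|-1)-x(E(B))\ge0.$$
We use the following classical results.

* **(M1)** The polytope $STAB(L(H))$ is defined by nonnegativity, the inequalities $x(\delta(v))\le1$, and the blossom inequalities of the 2-connected factor-critical subgraphs $B$. Each such $s_B$ is a full facet of $L(B)$ [11].
* **(M2)** A graph is 2-connected and factor-critical exactly when it can be built from an odd cycle by adding odd paths, possibly single edges, with distinct old ends and new interior nodes. If $K$ is factor-critical and has more than one node, then every block $B$ of $K$ is 2-connected and factor-critical, and $K-V(B)$ has a perfect matching [8].
* **(M3)** Suppose that a maximum matching of $B'$ misses exactly one node. The Gallai–Edmonds theorem [8] gives a partition $V(B')=A\cup C\cup Z$ with no edge between $C$ and $Z$, such that $B'[Z]$ has $|A|+1$ components. Each component $K$ is factor-critical, and $B'-V(K)$ has a perfect matching.

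We also need to continue an ear sequence from a prescribed subgraph. The proof is the usual alternating-path argument.

**Lemma 13.** *Let $B$ be 2-connected and factor-critical. Let $X\subsetneq V(B)$ have at least two nodes, and suppose that $B-X$ has a perfect matching. Then there is a path of odd length at least 3, with distinct ends in $X$ and interior $T$ disjoint from $X$, such that $B-X-T$ has a perfect matching.*

*Proof.* Fix a perfect matching $M$ of $B-X$. Consider families of disjoint sets $R_v$, for $v\in X$, with these properties:

* $R_v\cap X=\{v\}$, and $R_v-v$ is a union of edges of $M$;
* every node of $R_v$ is reached from $v$ by an even $M$-alternating path inside $R_v$.

Singletons form such a family. Choose one whose union $R$ is maximal.

If $R=V(B)$, then some $R_v$ has more than one node. Since $v$ is not a cut node, an edge joins $R_v-v$ to another set $R_w$. This edge is not in $M$. Extending it by alternating paths to $v$ and $w$ gives the required path.

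Otherwise take an edge $ab$ with $a\in R$ and $b\notin R$, and a perfect matching $M'$ of $B-b$. Follow the path from $b$ that alternates between $M$ and $M'$. It cannot end outside $R$, so it first enters $R$ at some node $a'$, through an edge not in $M$. If $a$ and $a'$ lay in the same set $R_v$, we could add the nodes of this path to $R_v$, reaching each of them through $a$ or through $a'$. This contradicts maximality. So they lie in different sets, and we extend $ab\cdots a'$ at both ends as before.

In both cases the interior of the final path is a union of edges of $M$. □

*Proof. (of Theorem 12)* For the lower bound, take an ear sequence $H_1\subset\dots\subset H_j$ of length $\varepsilon(H)$. By (M1) and (M2), each $s_{H_i}$ is a full facet. It is a minor of $s_{H_{i+1}}$: take for $I$ the perfect matching of the interior of the new path, and take $W=E(H_i)$.

If $H_1$ is not a triangle, then $s_{H_1}$ has a further minor $1-x_e-x_f$. Here $e,f$ are consecutive edges of the cycle, and $I$ is the perfect matching of its remaining nodes. Thus Corollary 6 gives rank at least $\varepsilon(H)$ for $t\ge\varepsilon(H)$. In the excluded case $t=\varepsilon(H)=1$, the graph $L(H)$ contains a triangle and the bound is clear.

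For the upper bound, let $B$ be a 2-connected factor-critical subgraph of $H$. Let $\varepsilon^*(B)$ be the maximum length of an ear sequence in $B$ that covers all nodes of $B$. Such a sequence exists by (M2). In view of (M1) and Lemma 2, it suffices to prove
$$r_+\big(s_B^{(t)}\big)\le\varepsilon^*(B).$$
We use induction on $|V(B)|$. If $B$ is a triangle, then $s_B^{(t)}$ is a clique inequality. So let $|V(B)|=2k+1\ge5$, in which case $\varepsilon^*(B)\ge2$.

Let $uv$ be an edge of $B$ and put $B':=B-u-v$. Destroying a copy of $uv$ turns $s_B^{(t)}$ into $f^{(t)}$, where $f=k-1-x(E(B'))$. A perfect matching of $B-u$ yields a matching of $B'$ missing one node, so (M3) applies. With $\delta$ taken in $B'$, we have
$$f=\sum_{w\in A}\big(1-x(\delta(w))\big)+\frac12\sum_{w\in C}\big(1-x(\delta(w))\big)+\sum_K s_K+\sum_e\beta_ex_e$$
for some $\beta_e\ge0$. Indeed, the constant terms agree, and the first three sums together cover each edge at least once.

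Each $s_K$ is zero or is the sum of the functions $s_{B_0}$ over the blocks $B_0$ of $K$. For such a block, (M2), (M3) and the edge $uv$ together give a perfect matching of $B-V(B_0)$. By repeated use of Lemma 13, every ear sequence covering $B_0$ extends to a longer one covering $B$. Hence $\varepsilon^*(B_0)\le\varepsilon^*(B)-1$.

The remaining terms of $f^{(t)}$ are clique and nonnegativity inequalities. By induction, $f^{(t)}$ has rank at most $\varepsilon^*(B)-1$. This holds for every edge $uv$, so (R2) completes the proof. □

## 6. On graphs of rank one

Corollary 10 and Theorem 11 start from graphs of rank at most 2. We do not know whether a large increase can start from rank 1.

Bianchi, Escalante, Nasini and Tunçel [4] conjectured that if a graph of rank at most 1 has a full facet, then destroying any of its vertices leaves a bipartite graph. Clonings of bipartite graphs are perfect. Applying (R2) to each cloned facet shows that their conjecture implies the following statement, which would make the starting rank 2 best possible.

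**Conjecture 14.** *If $r_+(G)\le1$, then $r_+(G^{(\mu)})\le2$ for every $\mu$.*

## References

1. Au, Y.H., Tunçel, L.: Stable set polytopes with high lift-and-project ranks for the Lovász–Schrijver SDP operator. arXiv:2303.08971
2. Au, Y.H., Tunçel, L.: Stable set polytopes with rank $|V(G)|/3$ for the Lovász–Schrijver SDP operator. arXiv:2501.07413, revised May 2026
3. Balas, E., Ceria, S., Cornuéjols, G.: A lift-and-project cutting plane algorithm for mixed 0-1 programs. Math. Program. **58**, 295–324 (1993)
4. Bianchi, S., Escalante, M., Nasini, G., Tunçel, L.: Lovász–Schrijver SDP-operator, near-perfect graphs and near-bipartite graphs. arXiv:1411.2069
5. Bollobás, B.: The isoperimetric number of random regular graphs. European J. Combin. **9**, 241–244 (1988)
6. Chvátal, V.: On certain polytopes associated with graphs. J. Combin. Theory Ser. B **18**, 138–154 (1975)
7. Lipták, L., Tunçel, L.: The stable set problem and the lift-and-project ranks of graphs. Math. Program. Ser. B **98**, 319–353 (2003)
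8. Lovász, L., Plummer, M.D.: Matching Theory. North-Holland, Amsterdam, 1986
9. Lovász, L., Schrijver, A.: Cones of matrices and set-functions and 0-1 optimization. SIAM J. Optim. **1**, 166–190 (1991)
10. Nešetřil, J., Ossona de Mendez, P.: Tree-depth, subgraph coloring and homomorphism bounds. European J. Combin. **27**, 1022–1041 (2006)
11. Pulleyblank, W.R., Edmonds, J.: Facets of 1-matching polyhedra. In: Hypergraph Seminar, Lecture Notes in Math. **411**, 214–242. Springer, 1974
12. Stephen, T., Tunçel, L.: On a representation of the matching polytope via semidefinite liftings. Math. Oper. Res. **24**, 1–7 (1999)
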